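# A Fully Polynomial Time Approximation Scheme for Infinite-Horizon Single-Item Inventory Control with Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-item stochastic inventory control with stationary data, convex costs and an infinite horizon. Demands are i.i.d., with an explicitly listed distribution on at least two values. The holding/backlogging cost vanishes only at zero inventory and grows at most polynomially. Orders are either capacitated or have a nondecreasing cost. We prove that computing the optimal cost is #P-hard, and we give a fully polynomial time approximation scheme. The scheme covers discounted cost, with the discount factor $\lambda$ written in binary, and long-run average cost, provided capacity exceeds mean demand. It returns a value and a policy that randomizes once among stationary threshold rules. Under these assumptions, this settles a question of Halman, Klabjan, Mostagir, Orlin and Simchi-Levi.

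The scheme follows from a general theorem. Consider a discounted stochastic dynamic program with a bounded scalar state and action, affine transitions, a finite Markov environment, and finite, nonnegative, convex piecewise linear costs. We approximate its value function within a factor $1+\epsilon$ and an additive error $\eta$, in time polynomial in the binary input size, $1/\epsilon$ and $\log(1/\eta)$. The dependence on the effective horizon $1/(1-\lambda)$ is thus polylogarithmic.

## 1 Introduction

In single-item stochastic inventory control, a manager places an order in each period, meets a random demand, and pays for procurement and for the resulting stock or backlog. For convex costs and a finite horizon, Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [HKM+09] showed that the problem is #P-hard and gave a fully polynomial time approximation scheme (FPTAS). They left open the infinite-horizon problem with stationary data, which is the setting of much of classical inventory theory.

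By an FPTAS we mean a deterministic algorithm that, given an instance $\mathcal I$ and $\epsilon\in(0,1]$, returns a number $v$ and a policy $\pi$ with

$$\mathrm{opt}(\mathcal I)\le \mathrm{cost}(\pi)\le v\le(1+\epsilon)\,\mathrm{opt}(\mathcal I).$$

Its running time must be polynomial in $1/\epsilon$ and the binary size of $\mathcal I$.

The finite-horizon schemes apply the Bellman operator once per period and compress the result. With discount factor $\lambda$, this takes on the order of $1/(1-\lambda)$ rounds or more, which is exponential in the input size. The same obstacle arises under average cost. If capacity barely exceeds mean demand, or if some demands are very rare, the inventory may need exponentially many periods to approach its steady state.

Our main result, Theorem 6.4, removes this obstacle for dynamic programs with a bounded scalar state and action, affine transitions, a finite Markov environment, and finite, nonnegative, convex piecewise linear costs. If $V$ is the value function and $\mathcal T$ the Bellman operator, we compute a function $W$ with

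$$\mathcal TW\le W,\qquad V\le W\le(1+\epsilon)V+\eta$$

at every state. The running time is polynomial in the binary input size, $1/\epsilon$ and $\log(1/\eta)$. No mixing or smoothness assumption is needed.

From this we derive an FPTAS for the inventory problem with integer orders and unbounded backlog (Theorems 7.3–7.5). We assume that demand is not deterministic, that the holding cost is positive away from zero and of polynomial growth, and that uncapacitated orders have a nondecreasing cost. Under average cost, capacity must exceed mean demand. To our knowledge, no FPTAS was known under either criterion even for linear costs with an order capacity.

The method does not iterate the Bellman operator. It rests on three observations.

1. The condition $\mathcal TW\le W$ is not convex in $W$, but it can be imposed by linear inequalities on convex conjugates.
2. Since costs are nonnegative, $\xi V$ satisfies this condition for every $\xi\ge1$. We may therefore average the conjugates of the functions $\xi V$ over $\xi\in[1,1+\epsilon]$. The average satisfies the inequalities exactly, and the factor $1+\epsilon$ is lost only once.
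3. However irregular $V$ is, this average is smooth. It is within an *exponentially* small error of a piecewise polynomial of polynomial size, on a grid that is known in advance.

An exponentially small error per period is harmless over an exponentially long horizon. It remains to solve linear programs in the coefficients of the polynomials.

Sections 2 and 3 give the notation and the models, and Section 4 gives the hardness results. Section 5 develops the three observations. Section 6 presents the general scheme, and Section 7 applies it to inventory control. Section 8 contains two extensions. We first review related work.

### Literature review

The technique of $K$-approximation sets from [HKM+09] was developed into a framework for monotone and convex dynamic programs in [HKL+14]. It was extended to implicitly given demands and positive lead times in [HOS12], to continuous states in [HN15], and to vector actions in [HN19]. Our mixed relative and additive guarantee has the form used in [HN15]. These schemes have a finite horizon and perform at least one iteration per period.

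For the stationary capacitated problem with linear ordering cost, [FZ86] proves that a modified base-stock policy is average-cost optimal. Numerical methods and asymptotic bounds for its level appear in [Tay93] and [Gla97]. For fixed ordering costs, which we do not treat, [ZF91] gives an exact pseudopolynomial algorithm.

Dual dynamic programming handles convex infinite-horizon problems with vector states. The bounds in [JL23] and [Lec26] are for additive error, and they grow polynomially with the effective horizon, the Lipschitz constant and the diameter of the state space. Our scheme is restricted to scalar states, and its dependence on all three quantities is polylogarithmic.

Several of our ingredients have precedents. Solving Bellman inequalities over a linear space of functions is approximate linear programming [SS85, dFVR03], and polynomial certificates for optimal control appear in [LHPT08]. Conjugate Bellman operators are used in [LCC+20] and [KMM21]. Smoothing a solution of a Bellman inequality by averaging perturbed copies of it is Krylov's method of shaking the coefficients [Kry00]. Our kernel is the one in Landau's proof of the Weierstrass theorem. The new step is to perturb the *unit of cost* and average the *conjugates*. This yields a relative error guarantee with a basis that depends only on the accuracy and on the sizes of the input numbers.

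## 2 Notation

We write $x^+=\max\{x,0\}$. Functions on the integers are extended to the reals by linear interpolation. For a continuous function $f$ on a compact interval $J$, its *conjugate* is

$$f^*(s)=\max_{x\in J}\{sx-f(x)\},\qquad s\in\mathbb R.$$

If $J\subseteq[-R,R]$, then $f^*$ is $R$-Lipschitz.

A number has *polynomial size* if its binary length is polynomial in that of the input and the accuracy parameters. For $t\ge0$, $\alpha>0$ and $\nu\ge1$ we have

$$(1+t)^\nu\le(1+2\nu/\alpha)^\nu e^{\alpha t/2}. \tag{1}$$

Suppose $\nu$ is given in unary and $\alpha,\eta$ have polynomial size. By (1), the series $\sum_t(1+t)^\nu e^{-\alpha t}$ has an upper bound of polynomial size, and its tail falls below $\eta$ at an index of polynomial size. Both numbers are computable in polynomial time.

## 3 Problem statement

### 3.1 Inventory control

Period $t=1,2,\dots$ starts with inventory $x_t\in\mathbb Z$. We order an integer amount $u_t\in[0,C]$, which raises the inventory to $y_t=x_t+u_t$. A demand $D_t$ then occurs, so $x_{t+1}=y_t-D_t$. The period costs $c(u_t)+h(x_{t+1})$. The capacity $C$ is a positive integer or $\infty$. Numbers are written in binary unless stated otherwise.

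**Assumption 3.1.** *The demands are independent copies of a random variable $D$. It takes $n\ge2$ listed nonnegative integer values with listed positive rational probabilities.*

**Assumption 3.2.** *The functions $c$ and $h$ are convex, nonnegative and integer valued. They can be evaluated in time polynomial in the input size and the length of the argument. If $C=\infty$, then $c$ is nondecreasing.*

**Assumption 3.3.** *We have $h(0)=0$ and $h(\pm1)>0$. Moreover, $h(x)\le\Gamma(1+|x|)^\nu$ for given integers $\Gamma,\nu\ge1$, with $\nu$ in unary.*

Let $d^*$ be the largest demand and $p_{\min}$ the smallest probability. Put $H(y)=\mathrm E\,h(y-D)$. The assumptions give $h(x)\ge|x|$. After multiplying $\Gamma$ by $(2+d^*)^\nu$, we have for all real $y$

$$\max\{p_{\min},\,|y|-d^*\}\le H(y)\le\Phi(y):=\Gamma(1+|y|)^\nu. \tag{2}$$

In the *discounted problem* we are also given $x_1$ and a rational $\lambda\in(0,1)$, and the optimal cost is

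$$V_\lambda(x_1)=\inf\ \sum_{t\ge1}\lambda^{t-1}\,\mathrm E[c(u_t)+H(y_t)].$$

In the *average-cost problem* we take $x_1=0$ and assume $C>\mathrm ED$. The optimal cost is

$$g^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E[c(u_t)+H(y_t)].$$

Both infima are over all nonanticipating, possibly randomized policies. By (2), both are at least $p_{\min}$.

### 3.2 Scalar convex dynamic programs

**Definition 3.4.** *A* scalar convex DP *consists of the following rational data:*

1. *modes $i=1,\dots,N$ and a discount factor $\lambda\in(0,1)$;*
2. *a state interval $X=[-R,R]$ with $R\ge1$, and a compact action interval $A\subseteq X$;*
3. *for each mode, a cost $k_i(x,y)$ that is the maximum of a list of affine functions and is nonnegative on $X\times A$;*
4. *for each mode $i$ and outcome $\omega=1,\dots,n$, a probability $p_{i\omega}$, a next mode $j(i,\omega)$, and a map $y\mapsto\beta_{i\omega}y+\gamma_{i\omega}$ from $A$ into $X$.*

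Its Bellman operator is

$$(\mathcal TW)_i(x)=\min_{y\in A}\Big\{k_i(x,y)+\lambda\sum_{\omega=1}^np_{i\omega}W_{j(i,\omega)}(\beta_{i\omega}y+\gamma_{i\omega})\Big\}.$$

The operator is a monotone contraction, and the value function $V$ is its fixed point. In particular, a continuous $W$ with $\mathcal TW\le W$ satisfies $W\ge V$. Modes can represent seasons, Markov-modulated demands or prices, or the periods of a nonstationary finite horizon.

Let $L\ge1$ bound the absolute values of the coefficients of $x$ in the costs. Let $k^{\max}$ be the largest cost on $X\times A$. Each $V_i$ is $L$-Lipschitz, and $0\le V_i\le k^{\max}/(1-\lambda)$. We set

$$\beta=\max\{1,\max_{i,\omega}|\beta_{i\omega}|\},\qquad S_\omega=\omega\beta L,\qquad S=S_n,\qquad B=2SR+\frac{k^{\max}}{1-\lambda}.$$

**Remark.** If no cost need be paid for the first $R$ periods, then $V$ can be positive but of order $\lambda^R$. A purely relative approximation would then have exponentially many bits. This is why the general theorem includes an additive error.

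## 4 Hardness results

We first show that the polynomial dependence on $1/\epsilon$ cannot be improved to a polynomial dependence on $\log(1/\epsilon)$, unless #P-hard problems can be solved in polynomial time. The hardness proof in [HKM+09] uses a different demand distribution in each period, so we encode the period in the demand itself.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, it is #P-hard to compute $V_\lambda(x_1)$ within $2^{-m}$, for $m$ given in unary. The same holds for $g^*$.*

*Proof.* Let $a_0,\dots,a_{r-1}$ and $w\le\sum_ia_i$ be positive integers. Computing the number $\mathcal N$ of index sets whose $a_i$ sum to $w$ is #P-hard. Put $P=r\max_ia_i+1$ and $G=r2^rP$, and define

$$e_{i\sigma}=\sigma a_i+2^iP+G\quad(0\le i<r,\ \sigma\in\{0,1\}),\qquad w^*=w+(2^r-1)P+rG.$$

Suppose a sequence of the $e_{i\sigma}$ sums to $w^*$. Fewer than $r$ terms sum to less than $rG$, and more than $r$ terms exceed $w^*$, so there are exactly $r$ terms. Reducing modulo $P$ shows that the parts $\sigma a_i$ sum to $w$. Hence the $r$ powers $2^i$ sum to $2^r-1$, which forces each $i$ to occur once.

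Let $\Sigma_t$ be a sum of $t$ independent uniform draws from the $e_{i\sigma}$. We have shown that $\mathrm{Prob}[\Sigma_t=w^*]=0$ for $t\ne r$, and

$$\mathrm{Prob}[\Sigma_r=w^*]=r!\,\mathcal N/(2r)^r.$$

*Discounted cost.* Let $D$ be one such draw. Take $\lambda=\frac12$, $c(u)=2u$ and $h(x)=|x|$. An ordered unit saves at most $1/(1-\lambda)=2$, so it is optimal never to order. Thus $V_\lambda(x)=\sum_t\lambda^{t-1}\mathrm E|x-\Sigma_t|$. The second difference of this function at $w^*$ is $2\lambda^{r-1}\mathrm{Prob}[\Sigma_r=w^*]$, which determines $\mathcal N$.

*Average cost.* Take $c=0$, $C=(2r+2)\max e_{i\sigma}$ and $p=(8r)^{-r}/64$. Let $D=0$ with probability $1-p$, and otherwise let $D$ be $C$ plus a uniform draw. For an integer $a\ge0$, let $h(x)=|x|+x^++(-x-a)^+$.

By [FZ86], it is optimal to order as close as possible to a fixed level. The shortfall below this level follows the recursion $Z'=(Z+D-C)^+$. Let $Z$ have its stationary law. The order equals $C$ whenever $Z>0$, so $\mathrm{Prob}[Z>0]\le\mathrm ED/C\le2p$. Hence $\mathrm{Prob}[Z+D=0]>\frac12$, the best level is $0$, and

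$$g^*=\mathrm E(Z+D)+\mathrm E(Z+D-a)^+.$$

The second difference in $a$ at $C+w^*$ is $\mathrm{Prob}[Z=w^*]$.

Consider the $k$ steps since the shortfall was last zero. The case in which all of them are upward contributes $\mathrm{Prob}[Z=0]\,p^r\,\mathrm{Prob}[\Sigma_r=w^*]$. Otherwise $k\ge2r+2$ and more than half of the steps are upward. This has probability at most $\sum_{k\ge2r+2}2^kp^{k/2}\le2(4p)^{r+1}$. Therefore

$$\big|p^{-r}\,\mathrm{Prob}[Z=w^*]-\mathrm{Prob}[\Sigma_r=w^*]\big|\le10\cdot4^rp<\tfrac14(2r)^{-r},$$

and rounding recovers $\mathcal N$. ∎

The restriction to a scalar state is also necessary. The proof uses the familiar lifting to a parabola. A related lower bound for oracle costs is in [HN19].

**Proposition 4.2.** *If Definition 3.4 is extended to states and actions in rectangles of $\mathbb R^2$, then it is NP-hard to distinguish value $0$ from value at least $4^{-r}$ in instances with $r+2$ modes.*

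*Proof.* Use the same subset-sum instance, and let $\lambda=\frac12$. The modes are visited in order. Mode $i<r$ has cost $M\|y-x\|_1$, where $M=2\sum_ia_i+1$. Its next state is $y$ or $(y_1+a_i,\ y_2+2a_iy_1+a_i^2)$, each with probability $\frac12$. Mode $r$ has cost $(1-x_2+2wx_1-w^2)^+$. The last mode is absorbing and free.

The cost-to-go of always choosing $y=x$ is $M$-Lipschitz in $\|\cdot\|_1$. This policy is therefore optimal from the origin when the rectangles are large enough. It reaches mode $r$ at $(z,z^2)$, where $z$ is a random subset sum, and pays $(1-(z-w)^2)^+$ there. The value is $4^{-r}\mathcal N$. ∎

## 5 Certificates and splines

Fix a scalar convex DP. In this section we impose the condition $\mathcal TW\le W$ by linear inequalities, and we show that they have a good solution in a small, explicit linear space. Define

$$\kappa_i(s,t)=\max_{x\in X,\ y\in A}\{sx-ty-k_i(x,y)\}.$$

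**Definition 5.1.** *Let $\tau\ge0$. A $\tau$-*certificate *is a family of bounded functions $a_i$ on $[-L,L]$ and $b_{i\omega}$ on $[-S_\omega,S_\omega]$, with $b_{i0}(0)=0$, that satisfies two conditions. For all $i$, $\omega\ge1$, $|s|\le S_{\omega-1}$ and $|t|\le L$,*

$$b_{i\omega}(s+\lambda p_{i\omega}\beta_{i\omega}t)\le b_{i,\omega-1}(s)+\lambda p_{i\omega}\big(a_{j(i,\omega)}(t)-\gamma_{i\omega}t\big)+\tau. \tag{3}$$

*For all $i$, $|s|\le L$, $|t|,|t'|\le S$ and $\theta\in[0,1]$,*

$$a_i(s)\le\kappa_i\big(s,\theta t+(1-\theta)t'\big)+\theta b_{in}(t)+(1-\theta)b_{in}(t')+\tau. \tag{4}$$

*The* primal function *of the certificate is $W_i(x)=\sup_{|s|\le L}\{sx-a_i(s)\}$.*

The functions in a certificate need not be convex or continuous. The primal function is always convex and $L$-Lipschitz. The $b_{i\omega}$ add up the expectation one outcome at a time, so each inequality has at most four real parameters.

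**Lemma 5.2.** *The primal function of a $\tau$-certificate satisfies $\mathcal TW\le W+(n+1)\tau$ on $X$.*

*Proof.* Let $F_{i\omega}(y)=\sup_{|s|\le S_\omega}\{sy-b_{i\omega}(s)\}$, so that $F_{i0}=0$. By (3), for all admissible $s$ and $t$,

$$F_{i\omega}(y)\ge\big[sy-b_{i,\omega-1}(s)\big]+\lambda p_{i\omega}\big[t(\beta_{i\omega}y+\gamma_{i\omega})-a_{j(i,\omega)}(t)\big]-\tau.$$

Taking suprema and summing over $\omega$ gives

$$F_{in}(y)\ge\lambda\sum_\omega p_{i\omega}W_{j(i,\omega)}(\beta_{i\omega}y+\gamma_{i\omega})-n\tau.$$

Fix $x\in X$. It suffices to find $y\in A$ with $k_i(x,y)+F_{in}(y)\le W_i(x)+\tau$. Such a $y$ is a common point of the compact intervals

$$I_t=\{y\in A:\ k_i(x,y)+ty-b_{in}(t)\le W_i(x)+\tau\},\qquad|t|\le S.$$

By Helly's theorem on the line, we need only show that $I_t\cap I_{t'}\neq\emptyset$ for all $t,t'$.

For $\theta\in[0,1]$, put $\bar t=\theta t+(1-\theta)t'$ and $\bar b=\theta b_{in}(t)+(1-\theta)b_{in}(t')$. The function

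$$\psi(x')=\min_{y\in A}\{k_i(x',y)+\bar ty\}$$

is convex and $L$-Lipschitz on $\mathbb R$. Let $s$ be a subgradient of $\psi$ at $x$. Then $|s|\le L$ and $\kappa_i(s,\bar t)=sx-\psi(x)$. By (4),

$$\min_{y\in A}\{k_i(x,y)+\bar ty-\bar b\}=\psi(x)-\bar b\le sx-a_i(s)+\tau\le W_i(x)+\tau.$$

The expression in braces is convex in $y$ and affine in $\theta$. By the minimax theorem, a single $y$ satisfies this bound for all $\theta$. That $y$ lies in $I_t\cap I_{t'}$. ∎

We next record how to obtain certificates. On $A$, define the exact partial sums

$$E_{i\omega}(y)=\lambda\sum_{\omega'\le\omega}p_{i\omega'}V_{j(i,\omega')}(\beta_{i\omega'}y+\gamma_{i\omega'}).$$

**Proposition 5.3.** *The following properties hold.*

1. *The conjugates $a_i=V_i^*$ and $b_{i\omega}=E_{i\omega}^*$ form a $0$-certificate.*
2. *For $\xi\ge1$, replacing every function $f(s)$ of a $0$-certificate by $\xi f(s/\xi)$ gives a $0$-certificate.*
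3. *Averages, and pointwise maxima of finitely many, of $\tau$-certificates are $\tau$-certificates.*

*Proof.* Omit the indices of $p,\beta,\gamma$ and $j$. For $y\in A$,

$$(s+\lambda p\beta t)y-E_{i\omega}(y)=\big[sy-E_{i,\omega-1}(y)\big]+\lambda p\big[t(\beta y+\gamma)-V_j(\beta y+\gamma)-\gamma t\big].$$

Maximizing over $y$ gives (3). The Bellman equation gives, for every $\bar t$,

$$V_i^*(s)=\max_{x\in X,\,y\in A}\{sx-k_i(x,y)-E_{in}(y)\}\le\kappa_i(s,\bar t)+E_{in}^*(\bar t).$$

Since $E_{in}^*$ is convex, (4) follows. This proves the first property.

For the second, apply (3) and (4) at $s/\xi$, $t/\xi$, $t'/\xi$ and multiply by $\xi$. Inequality (3) keeps its form. In (4) we use $k_i\ge0$:

$$\xi\kappa_i(s/\xi,\bar t/\xi)=\max_{x,y}\{sx-\bar ty-\xi k_i(x,y)\}\le\kappa_i(s,\bar t).$$

For the third, note that each inequality bounds one function value by a constant plus a nonnegative combination of function values. ∎

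Let $0<\delta\le1$ and let $m$ be a positive integer. Define the polynomial

$$\phi(\xi)=\phi_0\Big(\frac{4(\xi-1)(1+\delta-\xi)}{\delta^2}\Big)^m,$$

where $\phi_0$ makes $\phi$ a probability density on $[1,1+\delta]$. Since $\int_{-1}^1(1-w^2)^m\,dw\ge2/(m+1)$, we have $\phi_0\le(m+1)/\delta$. For a continuous function $f$, let

$$\tilde f(s)=\int_1^{1+\delta}\phi(\xi)\,\xi f(s/\xi)\,d\xi.$$

By Proposition 5.3, applying this operation to all the $V_i^*$ and $E_{i\omega}^*$ gives a $0$-certificate. We call it the *smoothed certificate*. For $x\in X$ and every $s$,

$$sx-\widetilde{V_i^*}(s)=\int_1^{1+\delta}\phi(\xi)\,\xi\big[(s/\xi)x-V_i^*(s/\xi)\big]d\xi\le(1+\delta)V_i(x). \tag{5}$$

Thus its primal function is at most $(1+\delta)V$. Put $q=1+\delta/16$.

**Lemma 5.4.** *Let $s_0>0$, and let $f$ be continuous with $|f|\le B$ on $[0,qs_0]$. There is a polynomial of degree at most $2m+2$ that is within $(m+1)2^{-m}B$ of $\tilde f$ on $[s_0,qs_0]$.*

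*Proof.* The substitution $r=s/\xi$ gives

$$\tilde f(s)=\int_{s/(1+\delta)}^{s}\phi(s/r)\,\frac{s^2}{r^3}\,f(r)\,dr.$$

For every $s\in[s_0,qs_0]$, the range of integration contains the fixed interval $[qs_0/(1+\delta),\,s_0]$. The integral over this fixed interval is a polynomial in $s$ of degree at most $2m+2$.

The omitted values of $\xi$ lie in $[1,q]\cup[(1+\delta)/q,\,1+\delta]$. They are within $\delta/8$ of an endpoint of $[1,1+\delta]$, where $\phi\le\phi_02^{-m}$. The omitted integral is therefore at most $\frac\delta4\cdot\frac{m+1}{\delta}2^{-m}\cdot2B$ in absolute value. ∎

Now fix rational $\delta,\tau\in(0,1]$. Let $m$ be the least positive integer with $(m+1)2^{-m}B\le\tau/8$. Put $\mu=2m+2$ and $\sigma=\tau/(8R)$. Let $\ell^*$ be the least integer with $\sigma q^{\ell^*}\ge S$.

**Definition 5.5.** *The* grid *is $\mathcal G=\{0\}\cup\{\pm\sigma q^\ell:0\le\ell\le\ell^*\}$. The* cells *are $[-\sigma,\sigma]$ and the intervals $\pm(\sigma q^{\ell-1},\sigma q^\ell]$ for $1\le\ell\le\ell^*$. A* spline *is a function that is a polynomial of degree at most $\mu$ on each cell. Its* coefficients *on a cell are taken in the variable that maps the closure of the cell affinely onto $[0,1]$.*

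We do not require continuity between cells. The cells cover $[-S,S]$ and lie in $[-2S,2S]$. A family of splines $a_i$ and $b_{i\omega}$, $\omega\ge1$, has

$$O\big(Nn\,\delta^{-1}\log(2SR/\tau)\log(2B/\tau)\big)$$

coefficients. Let $B'=(\mu+1)(2\mu)^\mu(2B+1)+1$.

**Theorem 5.6.** *There is a cube of side $\tau/(8(\mu+1))$ of coefficient vectors, all with entries in $[-B',B']$, such that every vector in the cube defines a $\tau$-certificate whose primal function is at most $(1+\delta)V+\tau/4$ on $X$.*

*Proof.* The functions $V_i^*$ and $E_{i\omega}^*$ are $R$-Lipschitz and bounded by $B$ in absolute value on $[-2S,2S]$. Their smoothed versions are $R$-Lipschitz and bounded by $2B$. Approximate each smoothed function by a constant on the central cell, and by Lemma 5.4 or its mirror image on the other cells. The error is at most $\tau/8$.

Each resulting polynomial is bounded by $2B+1$ on $[0,1]$. Lagrange interpolation at $0,1/\mu,\dots,1$ bounds its coefficients by $B'-1$. Changing each coefficient by at most $\tau/(8(\mu+1))$ changes each value by at most $\tau/8$.

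Every such family is thus uniformly within $\tau/4$ of the smoothed certificate. In each of (3) and (4), the function values have total weight at most $3$, so the family is a $\tau$-certificate. The bound on its primal function follows from (5). ∎

## 6 An approximation scheme for scalar convex DPs

### 6.1 Preliminaries

We use two published algorithms.

**Fact 6.1** ([Ren92]). *Fix the number of real variables. Solvability of a system of strict and weak polynomial inequalities with rational coefficients can be decided in time polynomial in their number, their degree and the length of their coefficients.*

**Fact 6.2** (ellipsoid method, [GLS88, Section 3.2]). *Let $\mathcal P$ be a closed convex subset of a given rational box, and let $r>0$ be rational. Suppose an oracle, given a rational point, either accepts it or separates it from $\mathcal P$ by a rational hyperplane. There is an algorithm that either finds an accepted point or correctly reports that $\mathcal P$ contains no cube of side $r$. It runs in oracle time polynomial in the dimension and the binary lengths of $r$ and the box.*

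**Lemma 6.3.** *Given a mode $i$ and $s_0\in\mathcal G$, we can compute a spline $2\tau$-certificate whose primal function satisfies*

$$\max_{x\in X}\{s_0x-W_i(x)\}\ \ge\ w^*-3\tau,\qquad\text{where }\ w^*=\max_{x\in X}\{s_0x-(1+\delta)V_i(x)\}.$$

*The time is polynomial in $1/\delta$ and the binary lengths of the input, $\delta$ and $\tau$.*

*Proof.* Fix a rational $w$. Our unknowns are the spline coefficients, each in $[-B',B']$, and a point $x\in X$. Let $\mathcal P_w$ be the subset of this box defined by (3), (4) and

$$(s-s_0)x-a_i(s)+w\le\tau\qquad\text{for all }|s|\le L. \tag{6}$$

Condition (6) says that $s_0x-W_i(x)\ge w-\tau$. Every constraint has the form $f\le\tau$, where $f$ is an affine function of the unknowns.

Suppose $w\le w^*$, and let $x^*$ attain $w^*$. Take coefficients in the cube of Theorem 5.6, and any $x\in X$ within $\tau/(8S)$ of $x^*$. Since $|s_0|+L\le3S$,

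$$s_0x-W_i(x)\ge w^*-\tau/4-3\tau/8\ge w-\tau.$$

So $\mathcal P_w$ contains a cube of side $r=\tau/(8(\mu+1)S)$.

We now build the oracle. A point outside the box is separated by a facet of the box. For a point inside, we test whether some constraint has $f>2\tau$.

The maximum defining $\kappa_i$ is attained at a vertex of the epigraph of $k_i$ over $X\times A$. This is a polyhedron in $\mathbb R^3$, so $\kappa_i$ is the maximum of polynomially many linear forms, which we can list. Enumerate the constraint families and the cells containing their at most three spline arguments. For each choice, the test is a system of polynomial inequalities in at most four variables $s,t,t',\theta$. Fact 6.1 decides it. If no system is solvable, we accept the point.

Otherwise, repeated bisection with Fact 6.1 locates a solution within a box of side $2^{-\ell}$, for any polynomial $\ell$ we choose. With the cells fixed, the coefficients of the violated affine function $f$ depend on $(s,t,t',\theta)$ with a Lipschitz constant of polynomial size. We can therefore compute a rational affine function $\hat f$ with $|\hat f-f|<\tau/2$ on the whole box of unknowns. Then $\hat f>3\tau/2$ at the query point and $\hat f<3\tau/2$ on $\mathcal P_w$. This separates the point, or shows that $\mathcal P_w$ is empty.

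By Fact 6.2, whenever $w\le w^*$ we find a point that satisfies all constraints with $2\tau$ in place of $\tau$. A failure proves that $w>w^*$. Since $|w^*|\le2B$, bisection on $w$ ends with a success at some $w\ge w^*-\tau$. The corresponding point has $s_0x-W_i(x)\ge w^*-3\tau$. ∎

### 6.2 Algorithm

Lemma 6.3 gives a certificate that is good at one slope in one mode. We compute one for every grid slope and mode, and combine them.

> **Function Approx**$(\epsilon,\eta)$
>
> 1. Let $\delta:=1/\lceil2/\epsilon\rceil$ and $\tau:=\eta(1-\lambda)/(4(n+3))$. Construct the grid $\mathcal G$.
> 2. For every mode $i$ and every $s_0\in\mathcal G$, compute the certificate of Lemma 6.3.
> 3. Take the pointwise maximum of these certificates. Let $W^0$ be its primal function.
> 4. Return $W:=W^0+e$, where $e:=2(n+1)\tau/(1-\lambda)$.
>
> **Algorithm 1:** The scheme for scalar convex DPs.

### 6.3 Analysis

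**Theorem 6.4.** *Given a scalar convex DP and $\epsilon,\eta\in(0,1]$, Algorithm 1 returns convex $L$-Lipschitz functions $W_i$ such that*

$$\mathcal TW\le W\qquad\text{and}\qquad V\le W\le(1+\epsilon)V+\eta$$

*in every mode and state. Its running time is polynomial in the binary input size, $1/\epsilon$ and $\log(1/\eta)$. The functions can be evaluated to any polynomial number of bits in polynomial time. There is also a deterministic stationary policy, computable in polynomial time at each state, whose cost is at most $W+\eta$ from every state.*

*Proof.* We may assume that $\eta$ is a power of two. The running time then follows from Lemma 6.3 and the size of $\mathcal G$.

By Proposition 5.3, Step 3 produces a $2\tau$-certificate. Lemma 5.2 gives $\mathcal TW^0\le W^0+(1-\lambda)e$. Hence $\mathcal TW=\mathcal TW^0+\lambda e\le W$, and so $W\ge V\ge0$ on $X$.

For the upper bound, fix $i$ and $x\in X$. Let $\psi(s)=sx-W_i^*(s)$, with the conjugate taken over $X$. The function $W^0$ is at most the primal function of each certificate from Step 2. By Lemma 6.3,

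$$\psi(s_0)\le(1+\delta)V_i(x)+3\tau+e\qquad\text{for all }s_0\in\mathcal G. \tag{7}$$

The function $\psi$ is concave and $2R$-Lipschitz, and $\psi(0)=\min_XW_i\ge0$. If $s\in[-L,L]$ is a subgradient of $W_i$ at $x$, then $\psi(s)=W_i(x)$.

If $|s|\le\sigma$, then $\psi(0)\ge W_i(x)-\tau$. Otherwise there is an $s_0\in\mathcal G$ with $1/q\le s_0/s\le1$, and concavity gives $\psi(s_0)\ge W_i(x)/q$. In both cases, (7) yields

$$W_i(x)\le q\big((1+\delta)V_i(x)+4\tau+e\big)\le(1+\epsilon)V_i(x)+\eta.$$

Testing whether $W_i^0(x)>v$ amounts to one system of univariate polynomial inequalities per cell. So $W_i(x)$ can be evaluated by Fact 6.1 and bisection.

Finally, let the policy choose an action that attains the minimum in $\mathcal TW$ within $(1-\lambda)\eta$. Summing the inequality $\mathcal TW\le W$ along its trajectory bounds its cost by $W+\eta$. The minimized function is convex and Lipschitz on $A$, so trisection finds such an action. Indeed, if function values are known within $e'$, each step raises the minimum over the retained interval by at most $2e'$. We use the same number of steps at every state, so the binary length of the states stays bounded over time. ∎

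## 7 An FPTAS for inventory control

The inventory problem differs from a scalar convex DP in having oracle costs, unbounded states, a hard capacity and integer orders. We first deal with these differences, and then treat the two criteria.

Assumptions 3.1–3.3 are in force throughout. Until Section 7.4, $C$ is finite. Put $U=C+d^*$ and $c^{\max}=\max\{c(0),c(C)\}$.

### 7.1 Threshold policies

Given integers $0=v_0<v_1<\dots<v_J=C$ and real *thresholds* $z_1,\dots,z_J$, the corresponding *threshold policy* raises the inventory from $x$ to

$$\pi(x)=\max\Big\{x,\ \max_{1\le j\le J}\min\{x+v_j,\,z_j\}\Big\}.$$

For $J=1$ this is a modified base-stock policy. Real thresholds produce real orders, which we charge at the interpolated costs. The standard device of rounding with one random offset removes them.

**Proposition 7.1.** *Draw $\theta$ uniformly from $[0,1)$ once, and use the thresholds $\lfloor z_j+\theta\rfloor$. From an integer initial state, the resulting policy has integer orders and the same expected cost as $\pi$ in every period. It is a mixture of at most $J+1$ deterministic threshold policies.*

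*Proof.* The map $x\mapsto\lfloor x+\theta\rfloor$ commutes with minima, maxima and integer translations. So, for every demand sequence, it sends the trajectory of $\pi$ to that of the rounded policy.

The rounded level $\lfloor y_t+\theta\rfloor$ takes the values $\lfloor y_t\rfloor$ and $\lceil y_t\rceil$, with mean $y_t$. The rounded order $\lfloor y_t+\theta\rfloor-\lfloor x_t+\theta\rfloor$ takes the values $\lfloor u_t\rfloor$ and $\lceil u_t\rceil$, with mean $u_t$. The expected costs are therefore the interpolated ones. Each rounded threshold changes at most once as $\theta$ varies. ∎

We now construct a threshold policy from parameters $\lambda$, $\delta,\eta\in(0,1]$ and an integer $\rho>d^*$.

*Step 1: explicit costs.* By [HKM+09, Theorem 5.8 and Proposition 6.5], a nonnegative integer-valued convex function on an integer interval has a linear interpolant, on polynomially many integer points including the endpoints, that exceeds it by a factor of at most $1+\delta$. The interpolant is computable in polynomial time.

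Let $\bar c$ be such an interpolant of $c$, with breakpoints $v_0,\dots,v_J$ and slope $c_j$ on $[v_{j-1},v_j]$. Note that $|c_j|\le c^{\max}$. After clearing denominators, let $\bar H$ be such an interpolant of $H$ on $[-\rho,\rho]$. Add $\pm(\rho-1)$ to its breakpoints, and extend its two outer pieces linearly to $\mathbb R$. These pieces have slopes of absolute value at least $1$, and their extensions lie below $H$. Hence, on $\mathbb R$,

$$(|y|-d^*)^+\le\bar H(y)\le(1+\delta)H(y),\qquad H(y)\le\bar H(y)+\Phi(y)\mathbf 1_{|y|>\rho}. \tag{8}$$

Both $\bar c$ and $\bar H$ are $\Lambda$-Lipschitz, where $\Lambda=\Phi(\rho)+c^{\max}$. Put $M=\Lambda/(1-\lambda)$.

*Step 2: a scalar convex DP.* Use one mode, the transition $y\mapsto y-D$, and the cost

$$k(x,y)=\min_{0\le u\le C}\{\bar c(u)+M|y-x-u|\}+\bar H(y).$$

The first term is $\bar c(y-x)$, extended outside $[0,C]$ with slopes $-M$ and $M$. Take $A=[-\rho-TU,\ \rho+TU]$ and $R=\rho+TU+d^*$. Since $k^{\max}$ grows linearly in $T$, we can choose $T$ of polynomial size with $\lambda^Tk^{\max}/(1-\lambda)\le\eta$.

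From an integer state $|x|\le\rho$, this DP can follow any inventory policy for $T$ periods. Its value is thus at most $(1+\delta)V_\lambda(x)+\eta$. Apply Theorem 6.4 with accuracies $\delta$ and $\eta$. We obtain $W\ge0$ with $\mathcal TW\le W$ and

$$W(x)\le(1+\delta)^2V_\lambda(x)+3\eta\qquad\text{for all integers }|x|\le\rho. \tag{9}$$

*Step 3: thresholds.* On $A$, let $Y^0(y)=\bar H(y)+\lambda\mathrm EW(y-D)$. For each $j$, compute a point $z_j$ that minimizes $Y^0(y)+c_jy$ over $A$ within $\eta$. Let $\pi$ be the resulting threshold policy.

For the analysis, define on all of $\mathbb R$

$$\hat Y(y)=\min_{y'\in A}\{Y^0(y')+M|y-y'|\},\qquad\hat V(x)=\min_{0\le u\le C}\{\bar c(u)+\hat Y(x+u)\}.$$

Both functions are nonnegative, convex and $M$-Lipschitz. Since $M\ge|c_j|$, the point $z_j$ also minimizes $\hat Y(y)+c_jy$ over $\mathbb R$ within $\eta$.

**Lemma 7.2.** *We have $\hat V\le W$ on $X$, and*

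$$\hat Y(y)\ge\bar H(y)+\lambda\mathrm E\hat V(y-D)\qquad\text{for all }y\in\mathbb R. \tag{10}$$

*Moreover, for every real $x$ and $y=\pi(x)$,*

$$c(y-x)+H(y)+\lambda\mathrm E\hat V(y-D)\le\hat V(x)+\eta+\Phi(y)\mathbf 1_{|y|>\rho}. \tag{11}$$

*Proof.* By the definitions, $\hat V=\mathcal TW\le W$ on $X$. So the right side of (10) is at most $Y^0$ on $A$. It is also Lipschitz with constant $\Lambda+\lambda M=M$. The function $\hat Y$ is the largest $M$-Lipschitz function that is at most $Y^0$ on $A$, which proves (10).

Let $y'\in[x,x+C]$ satisfy $\hat V(x)=\bar c(y'-x)+\hat Y(y')$. We claim that

$$\bar c(y-x)+\hat Y(y)\le\hat V(x)+\eta. \tag{12}$$

This is clear if $y'=y$. If $y'>y$, choose $j$ with $v_{j-1}\le y-x<v_j$. The definition of $\pi$ then gives $z_j\le y$. If $y'<y$, choose $j$ with $y=\min\{x+v_j,z_j\}$, so that $z_j\ge y$ and $y-x\le v_j$.

In both cases, convexity of $\bar c$ gives

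$$\bar c(y-x)\le\bar c(y'-x)+c_j(y-y').$$

Also, $y$ lies between $z_j$ and $y'$, so convexity of $\hat Y$ gives

$$\hat Y(y)+c_jy\le\hat Y(y')+c_jy'+\eta.$$

Adding these inequalities proves (12). Now (11) follows from (8), (10) and $c\le\bar c$. ∎

### 7.2 Discounted cost

**Theorem 7.3.** *Under Assumptions 3.1–3.3, the discounted problem with finite capacity admits an FPTAS. The returned policy is a mixture of polynomially many threshold policies with integer thresholds.*

*Proof.* Let $\delta=\epsilon/6$ and $\eta=\epsilon p_{\min}(1-\lambda)/12$. Under every policy, $|y_t|\le|x_1|+tU$. By (1), we can choose $\rho>|x_1|+d^*$ of polynomial size with

$$\sum_{t:\ |x_1|+tU>\rho}\lambda^{t-1}\Phi(|x_1|+tU)\le\eta.$$

Construct $\pi$ as above. Summing (11) with weights $\lambda^{t-1}$ bounds its cost by

$$W(x_1)+\eta/(1-\lambda)+\eta.$$

Let $v$ be a rational upper estimate of this number, accurate within $\eta$. By (9) and $V_\lambda(x_1)\ge p_{\min}$,

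$$v\le(1+\delta)^2V_\lambda(x_1)+6\eta/(1-\lambda)\le(1+\epsilon)V_\lambda(x_1).$$

Return $v$ and the rounded policy of Proposition 7.1. ∎

### 7.3 Average cost

We use the vanishing-discount method (see [Sch93]). The work lies in showing that a discount factor of polynomial size suffices, and that the computed policy is itself good in the long run.

**Theorem 7.4.** *Under Assumptions 3.1–3.3, the average-cost problem with $\mathrm ED<C<\infty$ admits an FPTAS. The returned policy has the same form as in Theorem 7.3.*

*Proof.* Let $\delta=\epsilon/6$ and $\eta=\epsilon p_{\min}/14$. Put $b=\min\{\mathrm ED,\,C-\mathrm ED\}$ and $\alpha=8b/(d^*)^2$.

*Step 1: tails.* Consider a threshold policy that starts at $0$ and has all its thresholds in some interval $[-r,r]$. Then $y_t\le r$ for all $t$. The variables $Z_t=(-r-y_t)^+$ satisfy $Z_1=0$ and $Z_{t+1}\le(Z_t+D_t-C)^+$.

Hoeffding's lemma [Hoe63] gives $\mathrm Ee^{\alpha(D-C)}\le1$. Unrolling the recursion and applying the maximal inequality for supermartingales, as in [Kin64], gives

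$$\mathrm{Prob}[\,|y_t|>r+a\,]\le e^{-\alpha a}\qquad\text{for all }t\text{ and all }a\ge0. \tag{13}$$

Taking $r=0$ shows that $g^*\le g_0:=c^{\max}+\Gamma(1+\nu/\alpha)^\nu$. Define

$$g_1=4g_0+4,\qquad T_0=8c^{\max}+8,\qquad\rho_0=2(T_0U+d^*+g_1).$$

By (1), we can choose an integer $\rho\ge\rho_0$ of polynomial size such that (13) with $r=\rho_0$ implies

$$\mathrm E\big[\Lambda(|y_t|+d^*-\rho)^++\Phi(y_t)\mathbf 1_{|y_t|>\rho}\big]\le\eta. \tag{14}$$

Here $\Lambda=\Phi(\rho)+c^{\max}$ as before. None of these numbers depends on $\lambda$.

*Step 2: discounted and average values.* Let $m_\lambda$ be the minimum of $H(y)+\lambda\mathrm EV_\lambda(y-D)$ over the integers, attained at $y_\lambda$. Then $V_\lambda\ge m_\lambda$.

If a policy has expected period costs $\gamma_t$, it follows that $\sum_{s\ge0}\lambda^s\gamma_{t+s}\ge m_\lambda$ for every $t$. Let $\bar\gamma_T$ be the average of $\gamma_1,\dots,\gamma_T$. Averaging over $t\le T$ gives $m_\lambda\le\sum_s\lambda^s(1+s/T)\bar\gamma_{T+s}$. Letting $T\to\infty$ and taking the infimum over policies, we obtain

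$$(1-\lambda)m_\lambda\le g^*\le g_0. \tag{15}$$

Also $m_\lambda\ge H(y_\lambda)+\lambda m_\lambda$. By (2) and (15), $|y_\lambda|\le g_0+d^*\le\rho$.

From an integer $|x|\le\rho$, order $\min\{C,(y_\lambda-x_t)^+\}$ until $y_t=y_\lambda$, and then act optimally. There is first a phase with no orders and then a phase with full orders, and either may be empty. Each phase must cover a distance of at most $2\rho$, with drift at least $b$. For $t\ge4\rho/b$, Hoeffding's inequality shows that more than $2t+1$ periods are needed with probability at most $2\exp(-b^2t/(2(d^*)^2))$.

Period $t$ costs at most $c^{\max}+\Phi(\rho+tU)$. By (1), we can compute a number $\Delta$ of polynomial size, independent of $\lambda$, such that

$$V_\lambda(x)\le m_\lambda+\Delta\qquad\text{for all integers }|x|\le\rho.$$

Now fix $\lambda$ by $1-\lambda=\min\{\eta/(\Delta+1),\,1/(2T_0)\}$, and construct $\pi$ as in Section 7.1. By (9) and (15),

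$$(1-\lambda)W(x)\le(1+\delta)^2g^*+4\eta\le g_1\qquad\text{for all integers }|x|\le\rho. \tag{16}$$

*Step 3: the computed thresholds lie in $[-\rho_0,\rho_0]$.* Let $\hat y$ minimize $\hat Y$, and put $f=\hat Y-\hat Y(\hat y)\ge0$. Since $\hat Y(\hat y)\le\hat V(0)\le W(0)$, inequality (16) gives $(1-\lambda)\hat Y(\hat y)\le g_1$. By (8) and (10),

$$f(y)\ge|y|-d^*-g_1+\lambda\min_{|y'-y|\le U}f(y').$$

In particular, $|\hat y|\le d^*+g_1$. If $|y|\ge\rho_0$, iterating this inequality $T_0$ times and using $\lambda^{T_0}\ge\frac12$ gives $f(y)\ge T_0|y|/4$. For such $y$,

$$f(y)+c_j(y-\hat y)\ge(2c^{\max}+2)|y|-2c^{\max}|y|>\eta.$$

So $y$ does not minimize $\hat Y(y)+c_jy$ within $\eta$. Hence $|z_j|<\rho_0$ for every $j$, and (14) holds for $\pi$.

*Step 4: the cost of $\pi$.* Let $W^{\max}=\max\{W(-\rho),W(\rho)\}$. Since $\hat V$ is convex and $M$-Lipschitz,

$$(1-\lambda)\hat V(x)\le(1-\lambda)W^{\max}+\Lambda(|x|-\rho)^+.$$

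Combining this with (11), (14) and $|x_{t+1}|\le|y_t|+d^*$ gives

$$\mathrm E[c(u_t)+H(y_t)]\le\mathrm E\hat V(x_t)-\mathrm E\hat V(x_{t+1})+(1-\lambda)W^{\max}+2\eta.$$

The first two terms telescope, and $\hat V\ge0$. The average cost of $\pi$ is thus at most $(1-\lambda)W^{\max}+2\eta$. Let $v$ be a rational upper estimate of this number, accurate within $\eta$. By (16) and $g^*\ge p_{\min}$,

$$v\le(1+\delta)^2g^*+7\eta\le(1+\epsilon)g^*.$$

Return $v$ and the rounded policy of Proposition 7.1. ∎

### 7.4 The uncapacitated version

**Theorem 7.5.** *Under Assumptions 3.1–3.3, both problems also admit an FPTAS when $C=\infty$.*

*Proof.* We show that a capacity of polynomial size can be imposed. By (1) and (2), the discounted cost of never ordering from $x_1$ has an integer upper bound $V^0$ of polynomial size.

Costs are nonnegative, and in each state only finitely many orders have cost below any given bound. Therefore value iteration from zero converges to $V_\lambda$, and any policy attaining the minimum in the Bellman equation is optimal [Ber12, Chapter 4]. The finite-horizon value functions are convex [HKM+09, Proposition 6.1], so $V_\lambda$ is convex.

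Let $u(x)$ be the smallest optimal order. Convexity of $H+\lambda\mathrm EV_\lambda(\cdot-D)$ makes $u(x)$ nonincreasing. Convexity of $c$ makes $x+u(x)$ nondecreasing. If $u(x_t)\ge d^*$, then $x_{t+1}\ge x_t$ and so $u(x_{t+1})\le u(x_t)$. Otherwise

$$u(x_{t+1})\le u(x_t-d^*)\le u(x_t)+d^*<2d^*.$$

Thus no order exceeds $\max\{u(x_1),2d^*\}$.

For the discounted problem, (2) gives $|x_1+u(x_1)|-d^*\le V^0$. The capacity $V^0+|x_1|+2d^*$ therefore leaves $V_\lambda(x_1)$ unchanged, and Theorem 7.3 applies.

For the average-cost problem, $u(y_\lambda)=0$ because $c$ is nondecreasing. So the capacity $2d^*$ leaves $m_\lambda$ unchanged for every $\lambda$. Consequently, (15) holds for the instance with capacity $2d^*$ even when $g^*$ denotes the uncapacitated optimum. The proof of Theorem 7.4 uses $g^*$ only through (15) and the bound $g^*\ge p_{\min}$. Its guarantee therefore holds against the uncapacitated optimum. ∎

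## 8 Extensions

### 8.1 Average cost for scalar convex DPs

**Corollary 8.1.** *Suppose the Markov chain of modes of a scalar convex DP is irreducible, and let $g^*$ be its optimal average cost. In time polynomial in the input size, $1/\epsilon$ and $\log(1/\eta)$, we can compute a deterministic stationary policy with average cost at most $(1+\epsilon)g^*+\eta$.*

*Proof.* Let $p$ be the smallest positive transition probability. Each mode is reached from each other mode in expected time at most $N/p^N$. Hence, for every $\lambda$,

$$\max V-\min V\le\Delta:=2LR+k^{\max}N/p^N.$$

The argument for (15) gives $(1-\lambda)\min V\le g^*$. Choose $1-\lambda=\eta/(2\Delta+2)$ and apply Theorem 6.4. Since $\mathcal TW\le W$, telescoping bounds the average cost of its policy by

$$(1-\lambda)(\max W+\eta)\le(1+\epsilon)g^*+(1-\lambda)(2\Delta+2\eta)\le(1+\epsilon)g^*+\eta.\qquad∎$$

### 8.2 Ambiguous distributions

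Suppose each mode comes with an explicit list of distributions over the outcomes, and an adversary selects one after each action. The expectation in $\mathcal T$ is then replaced by a maximum of expectations. Theorem 6.4 continues to hold.

To see this, use a separate chain $b^r_{i\omega}$ satisfying (3) for each distribution $r$. Add a function $b_i$ with $b_i(s)\le b^r_{in}(s)+\tau$ for all $r$ and $|s|\le S$, and use $b_i$ in (4). The exact conjugates satisfy the new inequalities, because conjugation reverses order. Scaling, averaging and maxima preserve them. They also make the primal function of $b_i$ at least that of each $b^r_{in}$, less $\tau$. All the proofs go through with $n+2$ in place of $n+1$ in Lemma 5.2, and with $\tau$ and $e$ in Algorithm 1 adjusted accordingly.

## 9 Conclusions and Future Research

Under Assumptions 3.1–3.3, stationary single-item inventory control admits an FPTAS for discounted cost, and for average cost when capacity exceeds mean demand. More generally, a scalar convex DP can be approximated in time polylogarithmic in its effective horizon. The reason is that one factor of $1+\epsilon$ in cost makes the conjugate value function smooth enough to be represented to exponential accuracy.

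Several questions remain. The algorithm uses the ellipsoid method and real algebraic decision procedures, so its polynomial has high degree, and a practical version would be valuable. With integer orders, our policy randomizes once among threshold rules. At least one of these rules is near optimal, but we do not know how to identify one in polynomial time. Finally, our results do not cover fixed ordering costs, or a stationary problem whose finite horizon is written in binary.
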